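\documentclass[letterpaper,10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{An elementary stability proof for the forwarding control of a
coupled transport equation-ODE with a cone-bounded input nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short and self-contained proof of a theorem of Marx, Brivadis and
Astolfi on a conservative transport equation driven at the boundary by an
exponentially stable scalar ODE. The theorem states that a forwarding feedback
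makes the origin globally asymptotically stable in $\R\times L^2(0,1)$ whenever
the input nonlinearity is nondecreasing, globally Lipschitz and vanishes only
at zero. Convergence is obtained by applying Barbalat's lemma twice, first to
the dissipation and then to the state of the PDE. Nonlinear semigroup theory,
precompactness of the orbits, LaSalle's invariance principle and approximation
by regular solutions are not needed. Well-posedness is proved as well, under
the same assumptions.
\end{abstract}

\section{Introduction}

Forwarding is a classical way of stabilizing a cascade in which a stable
subsystem, carrying the control, drives a marginally stable one
\cite{mazenc}. Marx, Brivadis and Astolfi \cite{mba} applied it to a cascade
made of a scalar ordinary differential equation (ODE for short) and a partial
differential equation (PDE for short), namely a conservative transport
equation. They proved that the closed loop is well posed and globally
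asymptotically stable for every cone-bounded input nonlinearity $\sigma$.
Their solutions are constructed by showing that a nonlinear operator is
$m$-dissipative and invoking a generation theorem \cite{miyadera}. Their proof
of convergence starts from regular initial conditions, whose orbits are
bounded in $H^1$ and hence precompact in $L^2$. LaSalle's invariance principle
is then applied, the $\omega$-limit set is identified with the help of two
further Lyapunov functionals, and general initial conditions are reached by
density.

This scheme is the usual one for infinite-dimensional systems with saturated
or monotone feedback, see, e.g., \cite{slemrod,map,curtain}. It is also
followed in \cite{mba2}, where a related forwarding law is studied for
abstract cascades under compact resolvent and approximate observability
assumptions. Let us also mention the work of Paunonen and Seifert
\cite{paunonen}, who derive decay rates for classical solutions of nonlinearly
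damped systems from observability and interpolation inequalities. They require
a bound $s\sigma(s)\geq cs^2$ near the origin, with $c>0$, which fails for
cone-bounded functions such as $s\mapsto s^3/(1+s^2)$. The earlier proofs
known to us that cover all cone-bounded functions rely on a compactness
argument.

In this note we prove both theorems of \cite{mba} by a more direct argument.
Comparing a solution with its own time shifts shows that it is uniformly
continuous in time, even if the initial condition is only in $L^2$. A scalar
identity shows that, once the control tends to zero, so do the averages of the
state over time windows of any fixed length. A uniformly continuous function
with this property tends to zero, and this ends the proof. The only tools
taken for granted are the Banach fixed-point theorem, the continuity of
translations in $L^2$ and the calculus of absolutely continuous functions.

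Several ingredients are borrowed. The variable $w-Mz$, the dissipation
inequality and the use of Barbalat's lemma to show that the control tends to
zero come from \cite{mba}. Our identity \eqref{id-p} is the counterpart, along
the actual solution, of an integration by parts performed in \cite{mba} on the
$\omega$-limit set. Rewriting a transport equation as a delay equation is
classical \cite{cooke,karafyllis}, and so is the comparison with time shifts
for contraction semigroups \cite{miyadera}. The averaging proof of Barbalat's
lemma, valid in any Banach space, is taken from Farkas and Wegner
\cite{farkas}. Our contribution is the observation that this lemma applies to
the state of the PDE itself, and thereby replaces all the steps related to the
invariance principle.

\medskip
\noindent
\textbf{Notation:}
We write $\R_+=[0,\infty)$. The inner product and the norm of $L^2(0,1)$ are
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and
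$\|f\|_{H^1}^2=\|f\|^2+\|f'\|^2$. The state space $X=\R\times L^2(0,1)$
carries the norm $\|(z,w)\|_X=|z|+\|w\|$. Subscripts $t$ and $x$ stand for
partial derivatives, a dot for a time derivative, and $w(t)$ for $w(t,\cdot)$.
A function on a half-line is in $L^2_{\rm loc}$ (resp.\ $H^1_{\rm loc}$) if it
is in $L^2$ (resp.\ $H^1$) on every bounded subinterval.

\section{Main Results}

\subsection{Problem Statement}

Given $a>0$, $\gamma\neq0$ and a velocity $\lambda>0$, the cascade studied in
\cite{mba} is
\begin{equation}\label{plant}
\left\{
\begin{array}{ll}
\dot z(t)=-az(t)+\sigma(u(t)), & t\in\R_+,\\
w_t(t,x)+\lambda w_x(t,x)=0, & (t,x)\in\R_+\times(0,1),\\
w(t,0)=w(t,1)+\gamma z(t), & t\in\R_+,\\
z(0)=z_0,\quad w(0)=w_0. &
\end{array}
\right.
\end{equation}
The scalar control $u$ enters through a function $\sigma$ which is assumed
throughout to be in the following class.

\begin{definition}[Cone-bounded function \cite{mba}]
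We call $\sigma:\R\to\R$ cone-bounded if it is nondecreasing, globally
Lipschitz with some constant $m>0$, and satisfies $\sigma^{-1}(\{0\})=\{0\}$.
\end{definition}

\subsection{Forwarding Feedback and Stability Statements}

Let $M(x)=\gamma e^{ax/\lambda}/(1-e^{a/\lambda})$ for $x\in[0,1]$, so that
\begin{equation}\label{eq-M}
\lambda M'=aM,\qquad M(0)=M(1)+\gamma.
\end{equation}
For an arbitrary gain $\mu>0$, the feedback law of \cite{mba} is
\begin{equation}\label{feedback}
u(t)=\mu\langle w(t)-Mz(t),M\rangle.
\end{equation}
Negative velocities need no separate treatment: the reflection $x\mapsto1-x$
turns \eqref{plant}--\eqref{feedback} into the same system with parameters
$(-\lambda,-\gamma)$.

Solutions are understood along the characteristics. Set $\tau=1/\lambda$. A
function $w\in C^0(\R_+;L^2(0,1))$ solves the transport equation in the sense
of distributions if and only if
\begin{equation}\label{char}
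w(t,x)=y(t-x/\lambda)\quad\text{for some }y\in L^2_{\rm loc}([-\tau,\infty)).
\end{equation}
Its traces at $x=0$ and $x=1$ are then $y(t)$ and $y(t-\tau)$, so that the
boundary condition becomes
\begin{equation}\label{delay}
y(t)=y(t-\tau)+\gamma z(t)\quad\text{for almost every }t>0.
\end{equation}
Note that any $w$ of the form \eqref{char} belongs to $C^0(\R_+;L^2(0,1))$,
because translations are continuous in $L^2$.

\begin{definition}[Solution]\label{def-sol}
A solution of the closed loop \eqref{plant}, \eqref{feedback} is a pair
$(z,w)$ with $z\in C^1(\R_+)$ that satisfies \eqref{char}, \eqref{delay}, and
the first and last lines of \eqref{plant} with $u$ given by \eqref{feedback}.
\end{definition}

The first statement is \cite[Theorem 1]{mba}.

\begin{theorem}[Well-posedness and Lyapunov Stability]\label{thm-wp}
Let $a,\lambda,\mu>0$, $\gamma\neq0$, and let $\sigma$ be cone-bounded. There
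is a constant $\alpha>0$ with the following properties. For each
$(z_0,w_0)\in X$, the closed loop \eqref{plant}, \eqref{feedback} has exactly
one solution $(z,w)\in C^0(\R_+;X)$, and
\begin{equation}\label{bound-L2}
|z(t)|+\|w(t)\|\leq\alpha\big(|z_0|+\|w_0\|\big),\qquad\forall t\in\R_+.
\end{equation}
If in addition $w_0\in H^1(0,1)$ and $w_0(0)=w_0(1)+\gamma z_0$, then
$(z,w)\in C^0(\R_+;\R\times H^1(0,1))\cap C^1(\R_+;X)$ and
\begin{equation}\label{bound-H1}
|z(t)|+\|w(t)\|_{H^1}\leq\alpha\big(|z_0|+\|w_0\|_{H^1}\big),
\qquad\forall t\in\R_+.
\end{equation}
\end{theorem}

These solutions are the same as the semigroup solutions of \cite{mba}. Indeed,
a strong solution satisfies Definition~\ref{def-sol}, so the two notions agree
on a dense set of initial conditions, and both depend continuously on the
initial condition (see \eqref{incremental} below). This identification plays
no role in the proofs. We can now state the main result, which is
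\cite[Theorem 2]{mba}.

\begin{theorem}[Global Asymptotic Stability]\label{thm-as}
Let $a,\lambda,\mu>0$, $\gamma\neq0$, and let $\sigma$ be cone-bounded. The
origin of the closed loop \eqref{plant}, \eqref{feedback} is Lyapunov stable
in $X$ and, for every $(z_0,w_0)\in X$, the solution satisfies
$|z(t)|+\|w(t)\|\to0$ as $t\to+\infty$.
\end{theorem}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm-wp}}

Both proofs rest on two identities, which require no regularity of $w$. Their
hypotheses are linear in $(z,w)$, so they also hold for the difference of two
solutions.

\begin{lemma}\label{lem-id}
Let $z\in C^1(\R_+)$ and let $w$ satisfy \eqref{char} and \eqref{delay}. Set
$p=\langle w,M\rangle$ and $v=w-Mz$. Then $p$ and $\|v\|^2$ are locally
absolutely continuous and, almost everywhere on $\R_+$,
\begin{align}
\dot p&=ap+\lambda\gamma\big(y+M(1)z\big),\label{id-p}\\
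\frac12\frac{d}{dt}\|v\|^2&=-(\dot z+az)\langle v,M\rangle.\label{id-v}
\end{align}
\end{lemma}

\begin{proof}
The change of variable $s=t-x/\lambda$ gives
\[
p(t)=\lambda M(0)\int_{t-\tau}^te^{a(t-s)}y(s)\,ds,\qquad
\|w(t)\|^2=\lambda\int_{t-\tau}^ty(s)^2\,ds.
\]
Both functions are therefore locally absolutely continuous and, writing
$y_\tau=y(\cdot-\tau)$,
\[
\dot p=ap+\lambda\big(M(0)y-M(1)y_\tau\big),\qquad
\frac{d}{dt}\|w\|^2=\lambda\big(y^2-y_\tau^2\big).
\]
Substituting $y_\tau=y-\gamma z$ and $M(0)-M(1)=\gamma$ in the first formula
yields \eqref{id-p}. Next, we differentiate
$\|v\|^2=\|w\|^2-2zp+\|M\|^2z^2$. Since \eqref{eq-M} implies
$2a\|M\|^2=\lambda(M(1)^2-M(0)^2)$, the result can be written as
\[
\frac{d}{dt}\|v\|^2
=\lambda\big(y-M(0)z\big)^2-\lambda\big(y_\tau-M(1)z\big)^2
-2(\dot z+az)\big(p-\|M\|^2z\big).
\]
The two squares are equal by \eqref{eq-M} and \eqref{delay}, and
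$p-\|M\|^2z=\langle v,M\rangle$. This proves \eqref{id-v}.
\end{proof}

\textbf{Step 1: Existence and uniqueness.}
Let $0<\delta\leq\tau$ and $z\in C^0([0,\delta])$. The initial condition and
\eqref{delay} force $y(s)=w_0(-\lambda s)$ on $(-\tau,0)$ and
$y(s)=w_0(1-\lambda s)+\gamma z(s)$ on $(0,\delta)$. Then \eqref{char} and
\eqref{feedback} define a control $u[z]\in C^0([0,\delta])$, and
$z\mapsto u[z]$ is Lipschitz for the supremum norm with constant
$K=\mu\|M\|(|\gamma|+\|M\|)$. Solutions on $[0,\delta]$ correspond to the
fixed points of
\[
z\longmapsto z_0+\int_0^{\,\cdot}\big(-az(s)+\sigma(u[z](s))\big)\,ds,
\]
which is a contraction of $C^0([0,\delta])$ as soon as $\delta(a+mK)<1$. This
choice of $\delta$ does not depend on $(z_0,w_0)$. Restarting at times
$\delta,2\delta,\dots$, we obtain a unique solution on $\R_+$.

\medskip
\textbf{Step 2: Comparison of two solutions.}
Let $\zeta_1,\zeta_2$ be two solutions, with controls $u_1,u_2$. Set
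$(\tilde z,\tilde w)=\zeta_1-\zeta_2$ and $\tilde v=\tilde w-M\tilde z$. We
have $\dot{\tilde z}+a\tilde z=\sigma(u_1)-\sigma(u_2)$ and
$\mu\langle\tilde v,M\rangle=u_1-u_2$. Since $\sigma$ is nondecreasing,
\eqref{id-v} gives
\begin{equation}\label{dissipation}
\frac{\mu}{2}\frac{d}{dt}\|\tilde v\|^2
=-\big(\sigma(u_1)-\sigma(u_2)\big)(u_1-u_2)\leq0.
\end{equation}
Hence $\|\tilde v(t)\|\leq\|\tilde v(0)\|$. It follows that
$|\dot{\tilde z}+a\tilde z|\leq m\mu\|M\|\|\tilde v(0)\|$ and, by variation of
constants, that
$|\tilde z(t)|\leq|\tilde z(0)|+a^{-1}m\mu\|M\|\|\tilde v(0)\|$. As
$\tilde w=\tilde v+M\tilde z$, there is a constant $\beta>0$, depending only
on the parameters, such that
\begin{equation}\label{incremental}
\|\zeta_1(t)-\zeta_2(t)\|_X\leq\beta\|\zeta_1(0)-\zeta_2(0)\|_X,
\qquad\forall t\in\R_+.
\end{equation}
The choice $\zeta_2=0$ gives \eqref{bound-L2}. Comparing instead a solution
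$\zeta$ with the solution $\zeta(\cdot+h)$, we get
\begin{equation}\label{shift}
\|\zeta(t+h)-\zeta(t)\|_X\leq\beta\|\zeta(h)-\zeta(0)\|_X,
\qquad\forall t,h\in\R_+.
\end{equation}
The right-hand side does not depend on $t$ and tends to zero with $h$. Thus
\emph{every solution is uniformly continuous from $\R_+$ to $X$}.

\medskip
\textbf{Step 3: Regular initial conditions.}
This step is not used in the proof of Theorem~\ref{thm-as}. Let
$w_0\in H^1(0,1)$ with $w_0(0)=w_0(1)+\gamma z_0$. Since $z$ is $C^1$, an
induction based on \eqref{delay} shows that, for each integer $k\geq0$, $y$ is
$H^1$ on $((k-1)\tau,k\tau)$ and has the same jump at $k\tau$ as at $0$. This
jump is $w_0(1)+\gamma z_0-w_0(0)=0$, so $y\in H^1_{\rm loc}([-\tau,\infty))$.
By \eqref{char}, $w$ has the announced regularity, with
$w_t=-\lambda w_x=y'(t-x/\lambda)$. Dividing \eqref{shift} by $h$ and letting
$h\to0$, we obtain
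\[
|\dot z(t)|+\lambda\|w_x(t)\|\leq\beta\big(|\dot z(0)|+\lambda\|w_0'\|\big).
\]
Together with $|\dot z(0)|\leq a|z_0|+m\mu\|M\|\|w_0-Mz_0\|$ and
\eqref{bound-L2}, this yields \eqref{bound-H1} after increasing $\alpha$.\qed

\subsection{Proof of Theorem \ref{thm-as}}

We use Barbalat's lemma in the following form, with the argument of
\cite{farkas}.

\begin{lemma}\label{lem-barbalat}
Let $E$ be a Banach space and let $f:\R_+\to E$ be uniformly continuous.
Suppose that, for each $h>0$, $\int_t^{t+h}f(s)\,ds\to0$ as $t\to+\infty$.
Then $f(t)\to0$ as $t\to+\infty$.
\end{lemma}

\begin{proof}
Comparing $f(t)$ with its average over $[t,t+h]$, we have
\[
\|f(t)\|_E\leq\frac1h\Big\|\int_t^{t+h}f(s)\,ds\Big\|_E
+\sup_{|r-s|\leq h}\|f(r)-f(s)\|_E.
\]
Take the upper limit as $t\to+\infty$, and then let $h\to0$.
\end{proof}

Lyapunov stability is given by \eqref{bound-L2}. Let $(z,w)$ be the solution
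starting from any $(z_0,w_0)\in X$. By \eqref{bound-L2} and \eqref{shift}, it
is bounded and uniformly continuous, and so is $u$.

\medskip
\textbf{Step 1: $u$, $z$ and $p$ tend to zero.}
The function $u\sigma(u)$ is nonnegative and uniformly continuous. By
\eqref{dissipation} with $\zeta_2=0$, its integral over $\R_+$ is at most
$\frac\mu2\|w_0-Mz_0\|^2$. Lemma~\ref{lem-barbalat} with $E=\R$ thus gives
$u(t)\sigma(u(t))\to0$. Since
$s\sigma(s)\geq\varepsilon\min\{\sigma(\varepsilon),-\sigma(-\varepsilon)\}>0$
whenever $|s|\geq\varepsilon>0$, we get $u(t)\to0$. Then $z(t)\to0$, because
$\dot z=-az+\sigma(u)$ with $a>0$ and $\sigma(u(t))\to0$. Finally,
$p=\langle w,M\rangle=u/\mu+\|M\|^2z$ also tends to zero.

\medskip
\textbf{Step 2: $w$ tends to zero.}
Fix $h>0$ and set $Y(t)=\int_t^{t+h}y(s)\,ds$. Integrating \eqref{id-p} over
$[t,t+h]$ gives
\[
\lambda\gamma\,Y(t)
=p(t+h)-p(t)-\int_t^{t+h}\big(ap(s)+\lambda\gamma M(1)z(s)\big)\,ds.
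\]
Since $\lambda\gamma\neq0$, Step 1 shows that $Y(t)\to0$. By \eqref{char},
$\int_t^{t+h}w(s,x)\,ds=Y(t-x/\lambda)$, and therefore
\[
\Big\|\int_t^{t+h}w(s)\,ds\Big\|\leq\sup_{s\geq t-\tau}|Y(s)|
\longrightarrow0\qquad\text{as }t\to+\infty.
\]
This holds for each $h>0$, and $w$ is uniformly continuous from $\R_+$ to
$L^2(0,1)$. Lemma~\ref{lem-barbalat} with $E=L^2(0,1)$ gives
$\|w(t)\|\to0$.\qed

\section{Conclusion}

We have recovered the well-posedness and global asymptotic stability theorems
of \cite{mba}, for all cone-bounded nonlinearities and all initial conditions
in $\R\times L^2(0,1)$, from two identities and Barbalat's lemma. The
monotonicity of $\sigma$ provides uniform continuity in time, which takes the
place of precompactness. Identity \eqref{id-p} expresses the boundary trace
through signals known to vanish at infinity and the derivative of one of them,
which takes the place of the analysis of the $\omega$-limit set.

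The argument uses the characteristics and the explicit form of $M$, so it does
not replace abstract results such as those of \cite{curtain,mba2}. It would be
interesting to carry it over to systems of transport equations driven by
several ODEs, where the condition $\gamma\neq0$ should become a rank condition.

\end{document}
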